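\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Qh}{\widehat{\mathbf{Q}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
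\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\Psib}{\boldsymbol{\Psi}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Fast Factorization of the Karhunen--Lo\`eve Transform\\ of Every Stationary Source, to Prescribed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Karhunen--Lo\`eve transform (KLT) of an AR(1) source was recently shown to be computable, at fixed accuracy, in $O(N\log N)$ operations. The result has since been extended to rational spectra, at a cost that grows with the model order. This paper removes the model. For every stationary source, the length-$N$ KLT can be applied with operator-norm error $\eps$ by one discrete cosine transform and $O(N\log N\cdot\ell\log^2\ell)$ further operations, where $\ell=\log(\eps^{-1}\log 2N)$. At fixed accuracy this is $N(\log N)^{1+o(1)}$. The error is measured against the true eigenvector matrix (a suitable one, if eigenvalues repeat). The implied constant is absolute: it does not depend on the power spectrum, the condition number, or the eigenvalue gaps. Operations are counted in exact arithmetic, with constants precomputed for the source. The factorization passes through local KLTs attached to overlapping frequency bands. An invariant-subspace theorem of Pontryagin lets us choose them so that the transitions between consecutive scales consist of exactly Cauchy-like blocks. For AR(1) sources, and for rational spectra of fixed order, the number of further operations drops to $O(N\log^2\ell)$. The general bound extends to prediction residuals and to sources with a fixed number of channels.
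\end{abstract}

\section{Introduction}

\subsection{Fast KLTs and their source models}

The Karhunen--Lo\`eve transform of a block of $N$ samples is the eigenvector basis of its covariance matrix. As a dense matrix it costs $N^2$ multiplications per block, and transform coders have traditionally used the discrete cosine transform (DCT)~\cite{ANR} in its place.

Reznik~\cite{Reznik} showed that for the AR(1) source the KLT is itself fast. It factors into a butterfly, half-order KLTs, and Cauchy-structured corrections, and the fast multipole method~\cite{GR} applies the resulting recursion in $O(N\log N)$ operations at fixed accuracy. A companion paper~\cite{ReznikSPIE} writes the same transform as a corrected DCT. Earlier, Fern\'andez-Mendui\~na, Pavez, and Ortega~\cite{DCTplus} had obtained $O(N\log N+N\log(1/\eps))$ algorithms, at precision $\eps$, for rank-one updates of the DCT eigenproblem. Thornton~\cite{Thornton} and Reznik~\cite{ReznikARp} then reached AR($p$) sources, with $O(pN\log N)$ operations, and Thornton's construction covers all rational spectra.

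All of these algorithms rest on a boundary perturbation of small rank. As pointed out in~\cite{ReznikARp}, the rank of the perturbation created by folding the block stays bounded only when the power spectrum is rational. Long-memory sources, band-limited sources, and nonparametric covariance estimates are therefore left out.

For such sources the best available route is the superfast divide-and-conquer eigensolver of Vogel, Xia, Cauley, and Balakrishnan~\cite{VXCB}, stabilized by Ou and Xia~\cite{OuXia}. In the Fourier basis, a Toeplitz matrix is within relative tolerance $\tau$ of a hierarchical matrix with off-diagonal rank $r=O(\log N\log(1/\tau))$; see~\cite{CGSXZ,BT}. The eigenvector matrix of this approximant has a representation of size $O(rN\log N)$. At fixed $\tau$ this gives a transform of cost $O(N\log^2N)$, but it is the KLT of a \emph{nearby} matrix. To conclude by perturbation theory that it is near the KLT of the source, one must take $\tau$ below the smallest relative eigenvalue gap. That gap never exceeds $1/(N-1)$, so the bound obtained in this way is at best $O(N\log^3N)$. For a band-limited source the gap can be exponentially small in $N$~\cite{Slepian}, and the bound is then no better than dense multiplication.

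This leaves the question of whether the KLT is fast because of the poles of the source, or because of stationarity alone.

\subsection{Contribution}

We show that stationarity is enough. Let $\W$ be the KLT of any stationary source and $\Cb$ the DCT-II, both of order $N$. We construct a factorization (Theorem~\ref{thm:factor})
\begin{equation}
\W\;\approx\;\M_1\M_2\cdots\M_L\,\Sb\,\Cb,\qquad L=O(\log N),
\label{eq:intro}
\end{equation}
valid to any prescribed error $\eps$ in operator norm. Each factor has at most $2N$ rows and columns, and $\Sb$ has at most one nonzero entry per row. Each $\M_j$ is block banded. Its blocks are Cauchy-like, with displacement rank $O(\ell)$, where
\begin{equation}
\ell\triangleq\log\bigl(\eps^{-1}\log 2N\bigr).
\label{eq:ell}
\end{equation}
The blocks in turn reduce to the rank-one correction stages used in~\cite{Reznik}.

Our main result (Theorem~\ref{thm:main}) is that $\W$ can be applied with error $\eps$ by one DCT-II and
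\begin{equation}
O\bigl(N\,\min\{d,\ \ell\log N\}\,\log^2\ell\bigr)
\label{eq:cost}
\end{equation}
further operations. Here $d\ge1$ is the rank by which the covariance differs from a matrix that the DCT-II diagonalizes. The constant is absolute.

The second term of the minimum is the principal contribution, since it holds for every source. At fixed accuracy it gives a total of
\[
O\bigl(N\log N\,\log\log N\,(\log\log\log N)^2\bigr)
\]
operations, and for $\eps=N^{-O(1)}$ it gives $O(N\log^2N\,(\log\log N)^2)$. Both are below the $O(N\log^3N)$ bound discussed above, and neither involves the eigenvalue gaps. The first term comes from the known cascade of~\cite{DCTplus,ReznikSPIE,Thornton}, evaluated by the method of~\cite{PRT,ReifTate}. For AR(1) sources $d\le2$, so~\eqref{eq:cost} contains the $O(N\log N)$ bound of~\cite{Reznik}. It retains that bound, uniformly in the correlation coefficient, as long as $\log(1/\eps)\le2^{\sqrt{\log N}}$.

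Three restrictions apply. First, as in~\cite{Reznik}, we count arithmetic operations per data block, with constants prepared offline. Unlike~\cite{VXCB,OuXia}, we do not bound the cost of that preparation, and we do not analyze rounding errors. Second, if the covariance has repeated eigenvalues, the result holds for a suitable choice of KLT. Third, for general sources the bound at fixed accuracy exceeds $N\log N$ by the factor $\ell\log^2\ell$, which we do not remove.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:local} constructs the local KLTs, and Section~\ref{sec:factor} proves the factorization. Section~\ref{sec:complexity} counts operations, and Section~\ref{sec:conclusions} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and cost model}

Matrices and vectors are boldface, $\X^*$ is the conjugate transpose, $\|\X\|$ is the operator norm, and $[\X,\Y]=\X\Y-\Y\X$. A \emph{contraction} is a matrix of norm at most $1$. Logarithms are to base $2$. We assume $N\ge2$ and $0<\eps\le\frac12$, so that $\ell\ge2$.

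An \emph{operation} is an exact complex addition, subtraction, or multiplication by a precomputed constant. A matrix $\X$ is \emph{applied with error $\eps$} by a fixed sequence of operations if the sequence computes $\xb\mapsto\widetilde\X\xb$ with $\|\widetilde\X-\X\|\le\eps$. If $\X$ is real, taking real parts gives a real algorithm with no larger error, at a constant factor in cost.

We use one elementary estimate repeatedly. If $\X_1,\dots,\X_n$ are contractions, $\|\widetilde\X_j-\X_j\|\le\eta$, and $n\eta\le1$, then
\begin{equation}
\|\widetilde\X_1\cdots\widetilde\X_n-\X_1\cdots\X_n\|\le(1+\eta)^n-1\le2n\eta .
\label{eq:product}
\end{equation}

\subsection{The source, the KLT, and the DCT generator}

A block of $N$ consecutive samples of a real wide-sense stationary source has a symmetric Toeplitz covariance $\R_N=[r_{i-k}]$. Nothing else about the source will be used. A \emph{KLT} of a Hermitian matrix $\A$ is a unitary matrix $\W$, real if $\A$ is real, such that $\W\A\W^*$ is diagonal with nonincreasing entries. If the spectrum is simple, $\W$ is unique up to the signs, or phases, of its rows.

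Let $\T=\T_N$ be one quarter of the tridiagonal matrix with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-1$. The orthonormal DCT-II matrix $\Cb$, which can be applied in $O(N\log N)$ operations, diagonalizes it~\cite{Strang}:
\begin{equation}
\Cb\T\Cb^*=\diag(\beta_0,\dots,\beta_{N-1}),\qquad \beta_n=\sin^2\tfrac{\pi n}{2N}\in[0,1).
\label{eq:dct}
\end{equation}
These eigenvalues are separated, since
\begin{equation}
\beta_{n+1}-\beta_n=\sin\tfrac{\pi(2n+1)}{2N}\,\sin\tfrac{\pi}{2N}\ge\sin^2\tfrac{\pi}{2N}\ge N^{-2}.
\label{eq:gap}
\end{equation}

Stationarity enters only through the following standard displacement property~\cite{KKM,Pan}.

\begin{lemma}[Commutator with the generator]
\label{lem:comm}
For any Toeplitz matrix $\R$, the commutator $[\R,\T]$ vanishes outside its first and last rows and columns. In particular, $\rank[\R,\T]\le4$.
\end{lemma}

\begin{proof}
For $1\le i,k\le N-2$, with indices starting at $0$, the $(i,k)$ entries of $4\R\T$ and $4\T\R$ both equal $2r_{i-k}-r_{i-k-1}-r_{i-k+1}$.
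\end{proof}

From here on, $\A$ is any Hermitian matrix of order $N$ with
\begin{equation}
\rank[\A,\T]\le q,\qquad q\ge1,
\label{eq:q}
\end{equation}
and $\kappa(\X)\triangleq\rank[\A,\X]$. The identities $[\A,\X\Y]=[\A,\X]\Y+\X[\A,\Y]$, $[\A,\X^{-1}]=-\X^{-1}[\A,\X]\X^{-1}$, and $[\A,\X^*]=-[\A,\X]^*$ give
\begin{equation}
\kappa(\X\Y)\le\kappa(\X)+\kappa(\Y),\qquad \kappa(\X^{-1})=\kappa(\X),\qquad\kappa(\X^*)=\kappa(\X).
\label{eq:rules}
\end{equation}
Splitting a polynomial $f$ into linear factors shows that $\kappa(f(\T))\le q\deg f$.

\subsection{Secular stages}
\label{sec:secular}

We recall the rank-one eigenvalue update~\cite{Golub,BNS}. Let $\Db=\diag(d_1<\dots<d_n)$, let $\vb$ have positive entries, and let $\sigma\ne0$ be real. The eigenvalues $\nu_1<\dots<\nu_n$ of $\Db+\sigma\vb\vb^*$ strictly interlace the $d_k$, with $d_1<\nu_1<d_2<\cdots$ if $\sigma>0$ and $\nu_1<d_1<\nu_2<\cdots$ if $\sigma<0$. The unit eigenvectors are the rows of the orthogonal matrix
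\begin{equation}
[\Qh]_{i,k}=\frac{c_i\,v_k}{d_k-\nu_i},\qquad c_i>0.
\label{eq:cauchy}
\end{equation}

An arbitrary real diagonal $\Db$ and complex $\vb$ reduce to this case by deflation. A diagonal unitary matrix makes $\vb$ nonnegative. In each group of equal diagonal entries of $\Db$, one Householder reflection moves $\vb$ onto a single coordinate. The coordinates where $\vb$ then vanishes are left alone. These steps preserve $\Db$ and cost $O(n)$ operations.

We call the product of these steps, a factor $\Qh\oplus\I$, and any reordering of coordinates a \emph{secular stage}. A Hermitian matrix of rank $s$ is a sum of $s$ Hermitian terms of rank one, which can be absorbed one at a time. Hence \emph{a real diagonal matrix plus a Hermitian matrix of rank at most $s$ is diagonalized, in any prescribed eigenvalue order, by a product of $s$ secular stages}. The stages are real if the data are real.

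\section{Local KLTs}
\label{sec:local}

We divide the frequency axis into overlapping bands, as in lapped and local trigonometric bases~\cite{Malvar,CoifmanMeyer}, and attach a small eigenproblem to each band. There are two steps. We first choose windows that are close to rational functions of low degree (Lemma~\ref{lem:window}). We then capture each windowed signal in a small subspace that $\A$ preserves up to low rank (Lemma~\ref{lem:subspace}).

\subsection{The frequency windows}

Fix an even integer $m\ge2$ and put $\delta\triangleq2(8/9)^m$. Define
\[
g(t)=\frac1{1+\ii\bigl(\frac{|t|}{1-|t|}\bigr)^m}\quad(|t|<1),\qquad g(t)=0\quad(|t|\ge1),
\]
and
\[
h(t)=\frac1{1+\ii X(t)},\qquad X(t)=\Bigl(\frac t{1-t}\Bigr)^m+\Bigl(\frac t{1+t}\Bigr)^m+\Bigl(\frac{4t}3\Bigr)^m,
\]
with $h(\pm1)=0$. Both functions are even, and bounded by $1$ in modulus on the real line.

\begin{lemma}[Windows]
\label{lem:window}
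For all real $t$,
\[
\sum_{k\in\mathbb Z}|g(t-k)|^2=1,\qquad |g(t)-h(t)|\le\delta .
\]
Moreover, $h$ is a quotient of polynomials of degrees $2m$ and $3m$ whose denominator has no real zero.
\end{lemma}

\begin{proof}
For $0<t<1$ put $x=(t/(1-t))^m$. Then $|g(t)|^2+|g(t-1)|^2=(1+x^2)^{-1}+(1+x^{-2})^{-1}=1$. Together with $g(0)=1$, this proves the identity.

The map $x\mapsto1/(1+\ii x)$ is $1$-Lipschitz on the reals. For $0\le t\le\frac23$, therefore, $|g-h|\le(2/5)^m+(8/9)^m$. For $\frac23\le t<1$ we have $X(t)\ge x\ge2^m$, so $|g|$ and $|h|$ are at most $2^{-m}$. For $t\ge1$ we have $g=0$ and $|h|\le(3/4)^m$. In each case $|g-h|\le\delta$.

Finally, multiply the numerator and denominator of $h$ by $(1-t^2)^m$. The real part of the new denominator vanishes only at $t=\pm1$, where its imaginary part is $2^m$.
\end{proof}

Let $L\triangleq\lceil2\log N\rceil+1$. For each level $j=1,\dots,L$ and each band $k=0,\dots,2^j$, set
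\[
\Gb_{jk}=g(2^j\T-k\I),\qquad \Hb_{jk}=h(2^j\T-k\I).
\]
These are normal contractions. Lemma~\ref{lem:window} and~\eqref{eq:rules} give
\begin{equation}
\sum_k\Gb_{jk}^*\Gb_{jk}=\I,\qquad\|\Gb_{jk}-\Hb_{jk}\|\le\delta,\qquad\kappa(\Hb_{jk})\le5mq.
\label{eq:GH}
\end{equation}
We say that $\beta_n$ \emph{lies in band} $(j,k)$ if $|2^j\beta_n-k|<1$, and write $n_{jk}$ for the number of such $n$. Each $\beta_n$ lies in at most two bands of a level, so $\sum_kn_{jk}\le2N$.

\subsection{The local subspaces}

The obvious subspace to attach to a band is the span of its DCT basis vectors. It leads to low-rank relations that hold only approximately, and their errors would later be divided by eigenvalue differences. We need a subspace for which the rank bound is exact. The next lemma obtains one from the finite-dimensional case of Pontryagin's theorem on invariant semidefinite subspaces~\cite{Pontryagin,GLR}. We include the classical inertia argument for that theorem in the proof.

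\begin{lemma}[Almost invariant subspace]
\label{lem:subspace}
Let $\Psib$ be Hermitian with $\kappa(\Psib)\le s$. Let $\tau$ be real and not an eigenvalue of $\Psib$, and let $n$ be the number of eigenvalues above $\tau$. Then there is an orthogonal projector $\Pib$ of rank $n$ such that
\[
\rank\bigl((\I-\Pib)\A\Pib\bigr)\le s,\qquad \yb^*\Psib\yb\le\tau\|\yb\|^2\quad\text{for all }\yb\in\ker\Pib .
\]
\end{lemma}

\begin{proof}
Put $\K=\Psib-\tau\I$ and $\A_0=\frac12(\A+\K^{-1}\A\K)$. Then $\K\A_0$ is Hermitian, and $\A_0-\A=\frac12\K^{-1}[\A,\K]$ has rank at most $s$. For $t>0$ put $\A_t=\A_0+\ii t\K^{-1}$, so that
\begin{equation}
\K\A_t-\A_t^*\K=2\ii t\,\I .
\label{eq:lyap}
\end{equation}
The quadratic form of the left side would vanish at an eigenvector of $\A_t$ with a real eigenvalue, so there is no such eigenvalue. Thus $\mathbb C^N=\mathcal X_+\oplus\mathcal X_-$, where $\mathcal X_\pm$ are the spectral subspaces of $\A_t$ for the upper and lower half-planes.

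Along $\yb(u)=e^{\ii u\A_t}\yb$, equation~\eqref{eq:lyap} gives
\[
\frac{d}{du}\,\yb(u)^*\K\yb(u)=-2t\|\yb(u)\|^2 .
\]
For $\yb\in\mathcal X_\pm$ we have $\yb(u)\to0$ as $u\to\pm\infty$. Integrating shows that $\K$ is positive definite on $\mathcal X_+$ and negative definite on $\mathcal X_-$. Hence $\dim\mathcal X_+\le n$ and $\dim\mathcal X_-\le N-n$, and both must be equalities.

Let $\Pib_t$ be the orthogonal projector with kernel $\mathcal X_-$. It has rank $n$, it satisfies $\Pib_t\A_t(\I-\Pib_t)=0$, and $(\I-\Pib_t)\K(\I-\Pib_t)$ is negative semidefinite. By compactness, $\Pib_t$ converges along some sequence $t\to0$ to an orthogonal projector $\Pib$ of rank $n$. In the limit, $\K$ is nonpositive on $\ker\Pib$ and $\Pib\A_0(\I-\Pib)=0$. Therefore $\Pib\A(\I-\Pib)=\Pib(\A-\A_0)(\I-\Pib)$ has rank at most $s$, and so does its adjoint.
\end{proof}

\begin{corollary}[One subspace per band]
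\label{cor:band}
For each band there is an orthogonal projector $\Pib_{jk}$ with
\begin{equation}
\rank\Pib_{jk}\le n_{jk},\qquad
\rank\bigl((\I-\Pib_{jk})\A\Pib_{jk}\bigr)\le10mq,\qquad
\|(\I-\Pib_{jk})\Gb_{jk}\|\le3\delta .
\label{eq:band}
\end{equation}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:subspace} to $\Psib=\Hb_{jk}\Hb_{jk}^*$, with $s=10mq$ and with $\tau\in(\delta^2,4\delta^2)$ outside the spectrum of $\Psib$. Since $|h|\le\delta$ outside $(-1,1)$, at most $n_{jk}$ eigenvalues of $\Psib$ exceed $\tau$. The lemma gives $\|\Hb_{jk}^*(\I-\Pib_{jk})\|\le2\delta$. Take adjoints and use~\eqref{eq:GH}.
\end{proof}

Choose a matrix $\Eb_{jk}$ whose columns form an orthonormal basis of the range of $\Pib_{jk}$, in such a way that
\[
\Lam_{jk}\triangleq\Eb_{jk}^*\A\Eb_{jk}
\]
is diagonal. We call $\Eb_{jk}^*$ the \emph{local KLT} of the band. It decorrelates the projection of the source onto the local subspace. Bands with $\Pib_{jk}=0$ contribute empty blocks below.

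The KLT itself is placed at level $0$, which has the single band $k=0$:
\[
\Gb_{00}=\Hb_{00}=\Pib_{00}=\I,\qquad\Eb_{00}^*=\W,\qquad\Lam_{00}=\W\A\W^* .
\]

\section{The factorization}
\label{sec:factor}

\subsection{From the DCT to the KLT}

Let $\F_j$ be the matrix obtained by stacking the blocks $\Eb_{jk}^*\Gb_{jk}$ over all bands $k$ of level $j$. It windows the signal and then applies the local KLTs. It has at most $2N$ rows, and $\F_0=\W$.

\begin{lemma}[Levels are nearly isometric]
\label{lem:frame}
Each $\F_j$ is a contraction, and $\|\I-\F_j^*\F_j\|\le18\delta^2$. Moreover, $\F_L=\Sb\Cb$, where $\Sb$ has at most one nonzero entry per row.
\end{lemma}

\begin{proof}
Level $0$ is unitary, so let $j\ge1$. Let $\xb_k$ be the orthogonal projection of $\xb$ onto the DCT basis vectors whose $\beta_n$ lies in band $(j,k)$. Then $\Gb_{jk}\xb=\Gb_{jk}\xb_k$ and $\sum_k\|\xb_k\|^2\le2\|\xb\|^2$. By~\eqref{eq:GH} and~\eqref{eq:band},
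\[
\|\xb\|^2-\|\F_j\xb\|^2=\sum_k\|(\I-\Pib_{jk})\Gb_{jk}\xb_k\|^2\in\bigl[0,\,18\delta^2\|\xb\|^2\bigr].
\]
A band of level $L$ is an open interval of length $2^{1-L}\le N^{-2}$. By~\eqref{eq:gap} it contains at most one $\beta_n$, so $\Gb_{Lk}\Cb^*$ has at most one nonzero column. Take $\Sb=\F_L\Cb^*$.
\end{proof}

For $j=1,\dots,L$, define the \emph{transition} $\M_j$ by its blocks
\begin{equation}
[\M_j]_{k,l}\triangleq
\begin{cases}
\Eb_{j-1,k}^*\,\Hb_{j-1,k}\,\Hb_{jl}^*\,\Eb_{jl},&|l-2k|\le2,\\
0,&\text{otherwise}.
\end{cases}
\label{eq:M}
\end{equation}
Here $k$ runs over the bands of level $j-1$ and $l$ over those of level $j$. There are at most five nonzero blocks per block row, and at most three per block column.

\begin{theorem}[Multilevel factorization]
\label{thm:factor}
Let $\A$ be Hermitian and satisfy~\eqref{eq:q}, let $\W$ be a KLT of $\A$, and suppose that $\delta\le1/(20L)$. Then
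\begin{equation}
\bigl\|\W-\M_1\M_2\cdots\M_L\,\Sb\,\Cb\bigr\|\le17L\delta .
\label{eq:factor}
\end{equation}
Every block $\Y=[\M_j]_{k,l}$ is a contraction and is Cauchy-like, in the sense that
\begin{equation}
\rank\bigl(\Lam_{j-1,k}\Y-\Y\Lam_{jl}\bigr)\le30mq .
\label{eq:displ}
\end{equation}
If $\A$ has simple spectrum, no value occurs more than $10mq+1$ times on the diagonal of any $\Lam_{jk}$.
\end{theorem}

\begin{proof}
Put $\M_j^\circ=\F_{j-1}\F_j^*$, a contraction. Regrouping the factors gives
\[
\M_1^\circ\cdots\M_L^\circ\,\F_L=\W\,(\F_1^*\F_1)\cdots(\F_L^*\F_L).
\]
Each $\F_j^*\F_j$ is a contraction within $18\delta^2$ of $\I$, so
\begin{equation}
\|\W-\M_1^\circ\cdots\M_L^\circ\,\Sb\Cb\|\le18L\delta^2\le L\delta .
\label{eq:telescope}
\end{equation}
The blocks of $\M_j^\circ$ are $\Eb_{j-1,k}^*\Gb_{j-1,k}\Gb_{jl}^*\Eb_{jl}$. For $j=1$ all index pairs satisfy $|l-2k|\le2$. For $j\ge2$, a block vanishes unless some $\beta_n$ satisfies both $|2^j\beta_n-2k|<2$ and $|2^j\beta_n-l|<1$, which again forces $|l-2k|\le2$. By~\eqref{eq:GH}, each of these blocks is within $2\delta$ of the corresponding block of $\M_j$. The Schur test on the block norms gives $\|\M_j-\M_j^\circ\|\le2\sqrt{15}\,\delta\le8\delta$. Now~\eqref{eq:product} and~\eqref{eq:telescope} prove~\eqref{eq:factor}.

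Write a nonzero block as $\Y=\Eb'^*\X\Eb$, with $\X=\Hb_{j-1,k}\Hb_{jl}^*$ and with primes marking level $j-1$. It is a product of contractions. Since $\Lam'\Eb'^*=\Eb'^*\A\Pib'$ and $\Eb\Lam=\Pib\A\Eb$,
\[
\Lam'\Y-\Y\Lam=\Eb'^*[\A,\X]\Eb-\Eb'^*\A(\I-\Pib')\X\Eb+\Eb'^*\X(\I-\Pib)\A\Eb .
\]
The first term has rank at most $10mq$ by~\eqref{eq:rules} and~\eqref{eq:GH}. Each of the other two has rank at most $10mq$ by~\eqref{eq:band}. This proves~\eqref{eq:displ}.

Finally, let $\mathcal V$ be an eigenspace of the compression of $\A$ to the range of $\Pib$. The kernel of $(\I-\Pib)\A$ in $\mathcal V$ has codimension at most $10mq$, and it lies in one eigenspace of $\A$. If $\A$ has simple spectrum, it follows that $\dim\mathcal V\le10mq+1$.
\end{proof}

\begin{remark}[Why no gap appears]
The matrix $\A$ is never perturbed in this construction. The only approximations are those of the windows and of their ranges, and they enter through products of contractions. The relation~\eqref{eq:displ}, from which all denominators will come, is exact.
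\end{remark}

\subsection{Reduction of the blocks to secular stages}

When its two sets of nodes are disjoint, a Cauchy-like matrix is a sum of a few scaled Cauchy matrices. The terms, however, may be far larger than their sum, and in~\eqref{eq:displ} the nodes may also coincide. A Cayley transform avoids both difficulties by replacing the sum with a product of unitary factors.

\begin{lemma}[Cauchy-like blocks as cascades]
\label{lem:cascade}
Let $s\ge1$, and let $\Lam'$ and $\Lam$ be real diagonal matrices of orders $n'$ and $n$, in each of which no value occurs more than $s$ times. Let $\Y$ be a contraction with $\rank(\Lam'\Y-\Y\Lam)\le s$. For every $t>0$ there is a unitary matrix of order $n'+n$,
\[
\Ub=\Ub_0\,\Q_{2s}\cdots\Q_1,
\]
whose upper right $n'\times n$ block satisfies $\|\Y-\Ub_{12}/(2\ii t)\|\le t^2$. The $\Q_i$ are secular stages, and $\Ub_0$ is unitary with at most $2s$ nonzero entries per row.
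\end{lemma}

\begin{proof}
Put
\[
\Db=\Lam'\oplus\Lam,\qquad\Z=\begin{pmatrix}0&\Y\\\Y^*&0\end{pmatrix},\qquad\Ub=2(\I-\ii t\Z)^{-1}-\I .
\]
Since $\Z$ is Hermitian, $\Ub$ is unitary. From $(\I-\ii t\Z)^{-1}=(\I+\ii t\Z)(\I+t^2\Z^2)^{-1}$ we obtain $\Ub_{12}=2\ii t\,\Y(\I+t^2\Y^*\Y)^{-1}$, which gives the error bound.

The commutator $[\Db,\Z]$ has rank at most $2s$. Inversion preserves the rank of a commutator, so the same bound holds for $[\Db,\Ub]$. Hence $\Ub^*\Db\Ub=\Db+\Ub^*[\Db,\Ub]$ is $\Db$ plus a Hermitian matrix of rank at most $2s$, and it has the same eigenvalues as $\Db$. By Section~\ref{sec:secular}, a product $\Q=\Q_{2s}\cdots\Q_1$ of secular stages satisfies $\Q\Ub^*\Db\Ub\Q^*=\Db$. Then $\Ub_0=\Ub\Q^*$ commutes with $\Db$. It can therefore couple only coordinates with equal entries of $\Db$, and each value occurs there at most $2s$ times.
\end{proof}

\section{Fast application and complexity}
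\label{sec:complexity}

\subsection{One secular stage}

We have no control over the nodes of the secular stages. We therefore need a fast multipole bound that holds for arbitrary real nodes, and in operator norm. Two published tools are used.

\emph{(i) Fast polynomial arithmetic}~\cite{Gerasoulis,Pan}. A Toeplitz, Hankel, Vandermonde, transposed Vandermonde, or Cauchy matrix with $O(b)$ rows and columns can be applied exactly in $O(b\log^2b)$ operations.

\emph{(ii) Well-separated pairs}~\cite{CK}. For any $K$ distinct reals there is a binary tree whose nodes are sets of consecutive points, with singleton leaves and with each internal node the disjoint union of its children, together with a list of $O(K)$ pairs $(u,v)$ of nodes with the following properties. In each pair, $u$ is to the left of $v$ and $\operatorname{dist}(u,v)\ge4\max(\operatorname{diam}u,\operatorname{diam}v)$. Every increasing pair of points belongs to $u\times v$ for exactly one listed pair.

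Combining multipole expansions with fast polynomial arithmetic, to obtain a cost of $\log^2b$ per point, is an idea of Pan, Reif, and Tate~\cite{PRT,ReifTate}. We prove the version that we need.

\begin{lemma}[Cauchy sums at arbitrary real nodes]
\label{lem:fmm}
Let targets $x_i$ and sources $y_k$ be $n$ distinct reals in total, and let $b\ge2$ be an integer. There is a matrix that agrees with $[1/(x_i-y_k)]$ to relative error $2^{-b}$ in every entry and can be applied in $O(n\log^2b)$ operations.
\end{lemma}

\begin{proof}
If $n\le b$, use (i). Otherwise cut the sorted points into consecutive groups $\Gamma_0,\dots,\Gamma_K$ of at most $b$ points, with $K=O(n/b)$. Place a marker $t_a$ between $\Gamma_{a-1}$ and $\Gamma_a$. Interactions within a group, or between adjacent groups, are computed exactly by (i). The remaining pairs of groups $(\Gamma_{a-1},\Gamma_c)$, with $a<c$, correspond bijectively to the pairs of markers $(t_a,t_c)$.

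Apply (ii) to the markers. For a node $u$, let $u^\circ$ be the set of original points between its extreme markers, and let $z_u$ be the midpoint of those two markers. A listed pair $(u,v)$ accounts for the interactions between $u^\circ$ together with the group just left of $u$, and $v^\circ$ together with the group just right of $v$. Call these two groups \emph{outer}. We describe the case of targets on the left; the opposite case is symmetric.

The interaction of the two outer groups is computed exactly. In the other three cases write $x-y=D-\xi$, where
\[
(D,\xi)=
\begin{cases}
\bigl(z_u-z_v,\ (y-z_v)-(x-z_u)\bigr),&x\in u^\circ,\ y\in v^\circ,\\
\bigl(x-z_v,\ y-z_v\bigr),&x\text{ outer},\ y\in v^\circ,\\
\bigl(z_u-y,\ z_u-x\bigr),&x\in u^\circ,\ y\text{ outer}.
\end{cases}
\]
In each case $|D|\ge\operatorname{dist}(u,v)\ge4|\xi|$. We replace $1/(D-\xi)$ by $\sum_{a<b}\xi^a/D^{a+1}$. The relative error is $|\xi/D|^b\le2^{-b}$.

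It remains to count operations for an input vector $(w_k)$. For every node $v$ we compute the moments $\sum_{y_k\in v^\circ}w_k(y_k-z_v)^a$, $a<b$. The set $v^\circ$ is empty at a leaf. At an internal node it is the union of the two children's sets and one middle group. The moments of the middle group are a transposed Vandermonde product. Recentering the moments of a child is a Toeplitz product, after scaling by factorials.

In the first case above, the moments of $v$ determine a polynomial in $x-z_u$ of degree less than $b$, by a Hankel product after scaling by factorials and signs. The second case is a Vandermonde product at the nodes $1/(x-z_v)$. The third gives a polynomial in $x-z_u$, by a transposed Vandermonde product at the nodes $1/(z_u-y)$. Finally we descend the tree. At each internal node we sum its polynomials, add the recentered sum from its parent, and evaluate the result at the targets of its middle group.

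Altogether there are $O(K)$ products of type (i), and the total cost is $O(Kb\log^2b)=O(n\log^2b)$.
\end{proof}

Interlacing turns this entrywise bound into a bound in norm.

\begin{corollary}[Cost of a secular stage]
\label{cor:stage}
For $0<\eta\le\frac12$, any secular stage of order $n$ can be applied with error $\eta$ in $O(n\log^2b)$ operations, where $b=1+\lceil\log((1+2\lceil\log n\rceil)/\eta)\rceil$.
\end{corollary}

\begin{proof}
Only the factor $\Qh$ of~\eqref{eq:cauchy} needs to be approximated. Let $|\Qh|$ be the matrix of absolute values of its entries. Lemma~\ref{lem:fmm} gives an error matrix bounded entrywise by $2^{-b}|\Qh|$, and hence in norm by $2^{-b}\||\Qh|\|$.

By interlacing, if $\sigma>0$ then $[\Qh]_{i,k}$ is positive exactly when $k>i$. If $\sigma<0$, it is negative exactly when $k<i$. Thus $|\Qh|=\pm(\Qh-2\X)$, where $\X$ is a strictly triangular part of $\Qh$. We now use the standard triangular truncation argument. Repeated halving of the index set writes $\X$ as a sum of at most $\lceil\log n\rceil$ matrices, each made of submatrices of $\Qh$ in disjoint rows and columns. Each of these matrices is a contraction, so $\||\Qh|\|\le1+2\lceil\log n\rceil$.
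\end{proof}

\subsection{The complete transform}

\begin{theorem}[Small commutator rank]
\label{thm:general}
Let $\A$ be Hermitian of order $N$ with $\rank[\A,\T]\le q$, where $q\ge1$. Then $\A$ has a KLT that can be applied with error $\eps$ by one DCT-II and
\[
O\bigl(q\,\ell\,N\log N\,\log^2(\ell+\log q)\bigr)
\]
further operations, with an absolute constant. If $\A$ has simple spectrum, this holds for every KLT of $\A$.
\end{theorem}

\begin{proof}
Suppose first that the spectrum is simple. Let $m$ be the least positive even integer with $\delta\le\eps/(50L)$. Then $m=O(\ell)$ and $\log(1/\delta)=O(\ell)$. Put
\[
s=30mq,\qquad t=\sqrt{\delta/2},\qquad\eta=t\delta/(4s).
\]
By Theorem~\ref{thm:factor}, every nonempty block $\Y$ in the band of~\eqref{eq:M} satisfies the hypotheses of Lemma~\ref{lem:cascade}. Apply $\Ub_0$ exactly and each secular stage with error $\eta$. By~\eqref{eq:product}, this applies $\Ub$ with error $t\delta$. Padding the input with zeros, keeping the first $n'$ outputs, and dividing by $2\ii t$ then applies $\Y$ with error $t^2+\delta/2=\delta$.

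The computed blocks are within $3\delta$ of those of the contraction $\M_j^\circ$. The computed transition is therefore within $3\sqrt{15}\,\delta\le12\delta$ of $\M_j^\circ$. By~\eqref{eq:product} and~\eqref{eq:telescope}, the total error is at most $25L\delta\le\eps/2$.

All stages have order at most $2N$, so Corollary~\ref{cor:stage} applies with $b=O(\ell+\log q)$. A block of size $n'\times n$ costs $O((n'+n)s\log^2b)$ operations, including $\Ub_0$. Over the blocks of one transition, the numbers $n'+n$ add up to at most $5\cdot2N+3\cdot2N$. The factor $\Sb$ costs $O(N)$. The total is $O(LNs\log^2b)$, as claimed.

For general $\A$, consider $\A+\theta\T$ with $\theta$ real. It has the same commutator with $\T$. The discriminant of its characteristic polynomial is a polynomial in $\theta$, and is nonzero for large $\theta$ because $\T$ has simple spectrum. So $\A+\theta\T$ has simple spectrum for all but finitely many $\theta$. By compactness, its KLTs converge along some sequence of such $\theta\to0$, and the limit $\W$ is a KLT of $\A$. Take a member of the sequence within $\eps/2$ of $\W$, and apply it with error $\eps/2$. The operation bound does not depend on $\theta$.
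\end{proof}

\begin{theorem}[Fast KLT of every stationary source]
\label{thm:main}
Let $\R_N$ be the covariance of $N\ge2$ consecutive samples of any real stationary source, let $0<\eps\le\frac12$, and let $\ell=\log(\eps^{-1}\log2N)$. Let $d$ be the least positive integer such that $\Cb\R_N\Cb^*$ is a real diagonal matrix plus a matrix of rank at most $d$. Then $\R_N$ has a KLT that can be applied with error $\eps$, using precomputed constants, by one DCT-II and
\[
O\bigl(N\,\min\{d,\ \ell\log N\}\,\log^2\ell\bigr)
\]
further operations. The implied constant is absolute. If $\R_N$ has simple spectrum, this holds for every KLT of $\R_N$.
\end{theorem}

\begin{proof}
If $d>\ell\log N$, use Lemma~\ref{lem:comm} and Theorem~\ref{thm:general} with $q=4$. Otherwise, by Section~\ref{sec:secular}, a KLT has the form $\Q_d\cdots\Q_1\Cb$ with real secular stages. For simple spectrum, every other KLT differs from it only by row signs. Apply each stage with error $\eps/(2d)$ and use~\eqref{eq:product}. Since $d\le\ell\log N$, Corollary~\ref{cor:stage} applies with $b=O(\ell)$.
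\end{proof}

\begin{remark}[Rational spectra]
For the AR(1) covariance $\R_N=[\rho^{|i-k|}]$ with $\rho\in(0,1)$, the tridiagonal inverse used in~\cite{Reznik} reads
\[
(1-\rho^2)\R_N^{-1}=(1-\rho)^2\I+4\rho\T+\rho(1-\rho)\bigl(\e_0\e_0^*+\e_{N-1}\e_{N-1}^*\bigr),
\]
where the $\e_k$ are the coordinate vectors. Inverting shows that $d\le2$. For an ARMA($p,p'$) source, $d\le2\max(p,p',1)$ by~\cite[Corollary~2]{Thornton}. At fixed model order the total cost is thus $O(N\log N+N\log^2\ell)$.
\end{remark}

Theorem~\ref{thm:general} also covers covariances that are not Toeplitz. The first case below includes the residual KLT of~\cite{Reznik}.

\begin{corollary}[Residual and multichannel KLTs]
Theorem~\ref{thm:general} applies in the following cases.
\begin{enumerate}
\item[(a)] With $q=6$, to the covariance of the residual of $N$ samples of a stationary source after optimal linear prediction from the preceding $M\ge1$ samples, provided $\R_{M+N}$ is nonsingular.
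\item[(b)] With $q=6c$ and order $cN$, to the covariance of $N$ samples of a stationary source with $c$ channels.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $\X=\R_{M+N}^{-1}$, and let $\Eb$ consist of the last $N$ columns of the identity of order $M+N$. The residual covariance is the Schur complement $(\Eb^*\X\Eb)^{-1}$. The matrix $\Z=\T_{M+N}\Eb-\Eb\T_N$ has only one nonzero column, and
\[
[\Eb^*\X\Eb,\T_N]=\Eb^*[\X,\T_{M+N}]\Eb-\Eb^*\X\Z+\Z^*\X\Eb .
\]
Since inversion preserves commutator rank, Lemma~\ref{lem:comm} gives the bound $4+1+1$.

(b) Ordered by channel, the covariance is a $c\times c$ array of Toeplitz blocks. By Lemma~\ref{lem:comm}, its commutator with $\T_N\oplus\dots\oplus\T_N$ is supported on $2c$ rows and $2c$ columns. This direct sum differs from $\T_{cN}$ by a matrix of rank $c-1$. The commutator with $\T_{cN}$ therefore has rank at most $4c+2(c-1)$.
\end{proof}

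\section{Discussion and conclusions}
\label{sec:conclusions}

The fast KLT algorithms for autoregressive sources use the fact that the covariance \emph{differs} by low rank from a matrix that is already diagonalized. We have used only that it \emph{commutes} with the DCT generator up to low rank, which is true for every stationary source. This weaker property already yields a factorization into the same kind of rank-one stages. At fixed accuracy its cost is within a factor $(\log N)^{o(1)}$ of $N\log N$, however closely the eigenvalues cluster.

The passage from many narrow bands to a single wide one resembles the divide-and-conquer eigensolvers~\cite{GuEisenstat,VXCB} and the butterfly algorithms for special-function transforms~\cite{OWR}. Two choices account for the bound obtained here. Overlapping windows keep the rank per level at $O(\ell)$, whereas the rank bounds for sharp frequency cuts carry a factor $\log N$. The subspaces of Lemma~\ref{lem:subspace} make that rank exact, which removes the eigenvalue gaps from the analysis.

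Two questions remain. The first is whether $O(N\log N)$ operations suffice for every stationary source at fixed accuracy. Our extra factor arises because the error budget is shared among $O(\log N)$ levels. The second concerns design time and finite precision. The construction is an asymptotic one with large constants, and a practical algorithm would need a fast and stable way to compute the local subspaces.

\end{document}
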